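# The Price of Exact Boundary Values in Residual Minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet conditions are often built into a physics informed neural network by multiplying it with a function $L$ that vanishes to first order on the boundary. We show that, for shallow networks of width $n$, this can destroy the dimension-independent rate $n^{-1/2}$ for solutions in a spectral Barron space. For smooth domains with nowhere vanishing Gaussian curvature, smooth $L$, the usual $H^2$ activations and solutions of Barron order $8$, we prove the rate $n^{-1/4}$ in $H^2$ in every dimension. If the weights are polynomially bounded, then no larger exponent holds in all dimensions on spherical shells, and none larger than $1/3$ on balls, whatever the fixed Barron order and the smooth function $L$. We also construct convex domains in $\mathbb R^d$, defined by Barron functions of any fixed finite order, on which the best exponent is $O(d^{-1/2})$ for every $L\in C^2$ and arbitrary weights. On all these domains, an $L^2$ boundary penalty with norm-constrained cosine networks gives the $H^2$ rate $n^{-1/2+1/s}$ for solutions of integer Barron order $s\ge3$. Constants may depend on the dimension.

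## 1 Introduction

A main reason for solving PDEs with neural networks is the theorem of Barron (1993). It states that functions with an integrable weighted Fourier transform are approximated by shallow networks of width $n$ at the rate $n^{-1/2}$, in any dimension.

For boundary value problems, one must also decide whether to penalise the boundary values or to impose them exactly. Müller and Zeinhofer (2022) gave a theoretical argument for the second option. With exact boundary values the loss controls the $H^2$ error, whereas an $L^2$ penalty controls only the $H^{1/2}$ error. They left open how well the constrained ansatz classes approximate.

We study this question for Barron solutions and find that the comparison can be reversed in high dimension. On smooth curved domains, exact boundary values lower the optimal dimension-independent exponent from $1/2$ to exactly $1/4$ for polynomially bounded weights, see Theorems 2 and 6. On suitable convex domains of finite smoothness, no dimension-independent exponent survives, see Theorem 8. A penalised method with a bound on the weights suffers from neither effect, see Theorem 10.

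### 1.1 Physics informed neural networks

Let $u_f\in H^2(\Omega)$ solve

$$-\Delta u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,$$

on a bounded domain $\Omega\subset\mathbb R^d$, $d\geq 2$, with $C^2$ boundary. Residual minimisation (Lagaris et al., 1998; Raissi et al., 2019) minimises

$$\mathcal L_\tau(v)=\|\Delta v+f\|_{L^2(\Omega)}^2+\tau\|v-g\|_{L^2(\partial\Omega)}^2,\qquad\tau>0,$$

over a class of networks.

**Exact boundary values.** We call $L\in C^2(\mathbb R^d)$ a *boundary function* for $\Omega$ if $L>0$ in $\Omega$, while $L=0$ and $\nabla L\ne0$ on $\partial\Omega$. Let $G\in H^2(\Omega)$ be a lift of $g$ and let $\mathcal V\subset H^2(\Omega)$ be a class of networks. The functions $Lv+G$, $v\in\mathcal V$, have the correct boundary values (Lagaris et al., 1998; Berg and Nyström, 2018). If the loss of $Lv+G$ is within $\delta$ of the infimum over this class, then Müller and Zeinhofer (2022) show that

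$$\|Lv+G-u_f\|_{H^2(\Omega)}\le C\Big(\sqrt\delta+\inf_{\tilde v\in\mathcal V}\|(u_f-G)-L\tilde v\|_{H^2(\Omega)}\Big).\tag{1}$$

The problem is therefore to approximate a function $u$ with zero boundary values by $L$ times a network. Division by $L$ costs one classical derivative. We will see that it can cost much more in the Barron setting.

**Earlier work.** Yu, Guo and Ming (2024) prove the rate $n^{-1/2}$ in $H^1$ on the cube, for a special multiplier and a Barron space of sine series. Tepakbong et al. (2026) prove $H^2$ estimates on general sufficiently smooth domains for Hölder solutions. At fixed smoothness their exponents tend to zero as the dimension grows. We know of no earlier dimension-independent rate for this ansatz on a curved domain, and of no earlier proof that the ansatz loses Barron's rate.

Our obstruction differs from the failure of Barron regularity for the Dirichlet problem (E and Wojtowytsch, 2022; Wojtowytsch, 2026). Here the solution is a Barron function, and the loss is caused by the ansatz.

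**Origins of the methods.** On the ball, division by $1-|x|^2$ is the Fourier transform of a Helmholtz problem. Goldberg (2016) proved $L^2$ estimates for this problem under the corresponding vanishing condition. We need an exponent below $2$, which we obtain by localising with a maximal function.

The lattice example in Section 2.2 is of the kind used by Falconer (1985) and Barceló et al. (2007). Lower bounds based on the Fourier support of ridge functions appear in Eldan and Shamir (2016). Section 3 uses a projection property of ridge functions (Logan and Shepp, 1975; Petrushev, 1998), in the spirit of Daniely (2017).

### 1.2 Organisation

Section 2 treats smooth curved domains, with the upper bound in Section 2.1 and the lower bounds in Section 2.2. Section 3 constructs the convex domains. Section 4 compares exact and penalised boundary values.

### 1.3 Notation

We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $[y]=y/|y|$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The ball of radius $r$ about the origin is $B_r$. Throughout, $\gamma=(d-1)/2$.

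For $s\geq0$, the spectral Barron space $\mathcal B^s$ consists of the functions

$$u(x)=\int e^{i\xi\cdot x}\,d\mu(\xi)\qquad\text{with}\qquad\|u\|_{\mathcal B^s}=\int\langle\xi\rangle^s\,d|\mu|(\xi)<\infty .$$

It is closed under products, contains $C_c^\infty$, and embeds into $C^s$ for integer $s$. The real functions in $\mathcal B^s$ that vanish on $\partial\Omega$ form the Banach space $\mathcal B_0^s(\Omega)$.

For $n\ge2$ we use three classes.

- $\Sigma_{n,A}$ consists of the networks $\sum_{j\le n}a_j\sigma(w_j\cdot x+b_j)$ with $|a_j|,|w_j|,|b_j|\le n^A$.
- $\mathcal R_n$ consists of the sums of $n$ ridge functions $g_j(e_j\cdot x)$, where $|e_j|=1$ and the profiles $g_j$ are measurable and locally bounded.
- $\mathcal R_{n,A}\subset\mathcal R_n$ consists of those sums with $|g_j|\le n^A$ on $[-2,2]$.

If $\sigma$ has polynomial growth, then $\Sigma_{n,A}\subset\mathcal R_{n,A'}$ for some $A'$ independent of $n$.

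Constants implied by $\lesssim$ and $\approx$ do not depend on $n$, on the target function or on scale parameters. They may depend on everything else, including $d$.

We use Maurey's lemma (Pisier, 1981; Barron, 1993). If $f$ is an average of Hilbert space elements of norm at most $V$, then the mean of some $n$ of them lies within $Vn^{-1/2}$ of $f$.

## 2 Exact Boundary Values on Curved Domains

### 2.1 $H^2$ Estimates with a Dimension-Independent Exponent

**Setting 1.** The boundary of $\Omega$ is smooth and its Gaussian curvature vanishes nowhere. The boundary function $L$ is smooth. The activation $\sigma\in W^{2,\infty}_{\rm loc}(\mathbb R)$ has polynomial growth. Either $\sigma=\cos$, or some finite linear combination $\beta\ne0$ of translates of $\sigma$ satisfies $|\beta(t)|+|\beta'(t)|+|\beta''(t)|\lesssim\langle t\rangle^{-2}$.

This covers balls, ellipsoids and spherical shells. It also covers the logistic function, tanh, softplus and $\mathrm{ReLU}^k$ with $k\ge2$.

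**Theorem 2.** *In Setting 1 there are $A,C>0$ such that, for all $n\ge2$ and all $u\in\mathcal B_0^8(\Omega)$ with $\|u\|_{\mathcal B^8}\le1$,*

$$\inf_{v\in\Sigma_{n,A}}\|u-Lv\|_{H^2(\Omega)}\le Cn^{-1/4}.$$

Fix a real $\chi\in C_c^\infty$ that equals one on $\overline\Omega$, such that $L$ vanishes on $\operatorname{supp}\chi$ only at $\partial\Omega$. Set $q=\chi u/L$. Then $q\in C_c^7$ and $\|q\|_{H^7}\lesssim\|u\|_{\mathcal B^8}$. Barron's theorem would need $\hat q\in L^1$. The following substitute is enough.

**Proposition 3.** *In Setting 1, $\|\langle\cdot\rangle^3\hat q\|_{L^{4/3}(\mathbb R^d)}\lesssim\|u\|_{\mathcal B^8}$ for all $u\in\mathcal B^8_0(\Omega)$.*

To prove this, we split $\chi$ by a partition of unity. A piece supported away from $\partial\Omega$ gives a compactly supported function in $\mathcal B^8$, whose weighted Fourier transform lies in $L^1\cap L^2\subset L^{4/3}$. Until Proposition 3 is proved, we may thus assume that $\chi$ is supported in a thin neighbourhood of one component $\Gamma$ of $\partial\Omega$.

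By Hadamard's theorem on ovaloids, the Gauss map $[\nabla L]\colon\Gamma\to S^{d-1}$ is a diffeomorphism. Denote its inverse by $X$ and put $h(\zeta)=\zeta\cdot X([\zeta])$. Then $\nabla h(\zeta)=X([\zeta])$.

Let $K$ be the Fourier transform of the distribution $\chi/(L+i0)$. It is smooth, and for $|\zeta|\ge1$

$$K(\zeta)=e^{-ih(\zeta)}a(\zeta),\qquad|\partial^\alpha a(\zeta)|\lesssim|\zeta|^{-\gamma-|\alpha|}.\tag{2}$$

Indeed, for $r>0$ and $|\omega|=1$,

$$K(r\omega)=-ir\int_0^\infty\!\!\int\chi(x)\,e^{ir(tL(x)-\omega\cdot x)}\,dx\,dt .$$

Small and large $t$ give rapidly decreasing contributions, by integration by parts in $x$. The only critical point of the phase is $x=X(\omega)$, $t=|\nabla L(x)|^{-1}$. It is non-degenerate because the curvature is non-zero. Stationary phase with parameters in $d+1$ variables gives (2), see Hörmander (1983, Section 7.7).

Since $u$ vanishes on $\Gamma$, both $\chi u/(L+i0)$ and $\chi u/(L-i0)$ equal $q$. If $\mu$ is the measure representing $u$, these two expressions give

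$$\hat q(\zeta)=\int K(\zeta-\xi)\,d\mu(\xi),\qquad\overline{\hat q(\zeta)}=\int K(\xi'-\zeta)\,d\bar\mu(\xi').$$

The interchange of limits is justified because the distributions $\chi/(L\pm i\epsilon)$ have order one uniformly in $\epsilon$. Hence, for $m\in C_c^\infty$,

$$\int m|\hat q|^2=\iint T(\xi,\xi')\,d\mu(\xi)\,d\bar\mu(\xi'),\qquad T(\xi,\xi')=\int m(\zeta)K(\zeta-\xi)K(\xi'-\zeta)\,d\zeta.\tag{3}$$

This is where the boundary condition enters. It makes the two phases add, so that $T$ is small even for $\xi=\xi'$ when $\xi$ is far from the support of $m$.

Let $\vartheta_t$, $t=1,2,4,\dots$, be a standard dyadic partition of unity. Here $\vartheta_1$ is supported in $\{|y|\le2\}$, and $\vartheta_t$ in $\{t/2\le|y|\le2t\}$ for $t\geq2$.

**Lemma 4.** *Let $\lambda\ge4$ and $1\le\rho\le\sqrt\lambda$. Let $m$ be supported in $\{\lambda/2\le|\zeta|\le2\lambda\}$ with $|\partial^\alpha m|\lesssim\rho^{-|\alpha|}$ for all $\alpha$. Put*

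$$D(\xi,\xi')=1+\inf_{\zeta\in\operatorname{supp}m}\big(|\zeta-\xi|+|\zeta-\xi'|\big).$$

*Then $|T(\xi,\xi')|\lesssim\lambda\,(D(\xi,\xi')^{-\gamma}+\rho^{-2\gamma})$. If $|\xi|,|\xi'|\le\lambda/8$, then $|T(\xi,\xi')|\lesssim\lambda\rho^{-J}$ for every $J$.*

*Proof.* Put $y=\zeta-\xi$ and $z=\xi'-\zeta$, so that $b=y+z$ does not depend on $\zeta$. Insert $\vartheta_t(y)\vartheta_{t'}(z)$ into the integral and call the result $T_{t,t'}$. By symmetry it suffices to consider $t\le t'$.

The piece $T_{t,t'}$ vanishes unless $D\le5t'$. For each $t$, only boundedly many $t'\ge t$ contribute, since $\big||z|-|b|\big|\le2t$. The pieces with $t=1$ are therefore $O(D^{-\gamma})$ in total.

For $t\ge2$, use (2) to write $T_{t,t'}=\int e^{-i\Phi}\mathcal A\,d\zeta$ with $\Phi=h(y)+h(z)$. Set

$$r=\min(\sqrt t,\rho),\qquad V=r\nabla\Phi=r\big(X([y])-X([z])\big).$$

Then $|V|\approx r\,|[y]-[z]|$. For $\alpha\ne0$ we have $|(r\partial)^\alpha V|\lesssim r^{1+|\alpha|}t^{-|\alpha|}\le1$. For all $\alpha$ we have $|(r\partial)^\alpha\mathcal A|\lesssim(tt')^{-\gamma}$.

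The operator $\langle V\rangle^{-2}(1+iV\cdot r\nabla)$ fixes $e^{-i\Phi}$. Its coefficients and all their $r\partial$-derivatives are $O(\langle V\rangle^{-1})$. Integrating by parts $J$ times gives

$$|T_{t,t'}|\lesssim(tt')^{-\gamma}\int_{\operatorname{supp}\mathcal A}\big\langle r([y]-[z])\big\rangle^{-J}d\zeta.\tag{4}$$

The vector $b$ lies in the cone spanned by $y$ and $z$, so $|[y]-[b]|\le|[y]-[z]|$. If $b=0$, this holds with any unit vector in place of $[b]$.

Let $I_t=[t/2,2t]\cap\{|\zeta-\xi|:|\zeta|\le2\lambda\}$. Using polar coordinates for $y$ in (4), with $J=d$, we obtain

$$|T_{t,t'}|\lesssim(tt')^{-\gamma}\,|I_t|\,t^{2\gamma}r^{-2\gamma}\lesssim|I_t|\,(D^{-\gamma}+\rho^{-2\gamma}).$$

Since $\sum_t|I_t|\lesssim\lambda$, the first claim follows.

If $|\xi|,|\xi'|\le\lambda/8$, then $t\approx t'\approx\lambda$, $r\approx\rho$ and $y\cdot z<0$. Thus (4) is at most a constant times $\lambda^{d-2\gamma}\rho^{-J}=\lambda\rho^{-J}$. ∎

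*Proof of Proposition 3.* Normalise $\|u\|_{\mathcal B^8}=1$, so that $\nu=\langle\cdot\rangle^8|\mu|$ is a probability measure. Put $F=\langle\cdot\rangle^3\hat q$. For dyadic $R\ge4$, let $\rho=\sqrt R$ and

$$E=\big\{\zeta:\ \nu(\zeta+B_r)\le(r/R)^d\ \text{ for all }r\ge\rho\big\}.$$

By the weak type estimate for the Hardy–Littlewood maximal function, the set $S_R=E^c\cup B_R$ has measure $\lesssim R^d$. We claim that

$$\|F\|_{L^2(S_R^c)}^2\lesssim R^{-(d+1)/2}.\tag{5}$$

Mollifying the indicator function of $E+B_{\rho/2}$ gives a function $m_0\ge0$ that equals one on $E$, is supported within distance $\rho$ of $E$, and satisfies $|\partial^\alpha m_0|\lesssim\rho^{-|\alpha|}$. For dyadic $\lambda\ge R$ we apply Lemma 4 to $m=m_0\vartheta_\lambda$.

Fix $\xi$ and $r\ge\rho$. The set $\{\xi':D(\xi,\xi')\le r\}$ is empty or lies in a ball of radius $3r$ centred in $E$. Its $\nu$-measure is thus at most $\min(1,(3r/R)^d)$. Summing over $r=\rho,2\rho,4\rho,\dots$ gives

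$$\int D(\xi,\xi')^{-\gamma}\,d\nu(\xi')\lesssim(\rho/R)^d+\sum_r r^{-\gamma}\min\big(1,(r/R)^d\big)\lesssim R^{-\gamma}.$$

Also $\rho^{-2\gamma}=R^{-\gamma}$.

If $\max(|\xi|,|\xi'|)>\lambda/8$, then $\langle\xi\rangle^{-8}\langle\xi'\rangle^{-8}\lesssim\lambda^{-8}$. For the other pairs we use the second part of Lemma 4. From (3) we get, for every $J$,

$$\int m|F|^2\lesssim\lambda^6\big(\lambda^{-7}R^{-\gamma}+\lambda R^{-J}\big).$$

For large $J$, the sum over $R\le\lambda\le R^d$ is $O(R^{-1-\gamma})$. The frequencies $|\zeta|>R^d$ contribute at most a constant times $R^{-2d}\|q\|_{H^4}^2$. This proves (5).

By Hölder's inequality and (5),

$$\|F\|_{L^{4/3}(S_{2R}\setminus S_R)}\le|S_{2R}|^{1/4}\,\|F\|_{L^2(S_R^c)}\lesssim R^{-1/4}.$$

These sets, together with $S_4$, cover $\mathbb R^d$. On $S_4$ we use $\|F\|_{L^2}\lesssim1$. Summing over dyadic $R$ completes the proof. ∎

*Proof of Theorem 2.* We return to the original cut-off $\chi$, so that $u=Lq$ on $\Omega$. Let $F=\langle\cdot\rangle^3\hat q$. Define the real function $q_1$ by restricting $\hat q$ to the set $\{|F|>n^{-3/4}\}\cap B_n$. Proposition 3 gives

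$$\|q_1\|_{\mathcal B^3}\lesssim n^{1/4}\int|F|^{4/3}\lesssim n^{1/4}$$

and

$$\|q-q_1\|_{H^2}^2\lesssim n^{-1/2}\int|F|^{4/3}+n^{-2}\|q\|_{H^3}^2\lesssim n^{-1/2}.$$

It remains to approximate $q_1$ in $H^2(\Omega)$ with error $O(n^{-1/2}\|q_1\|_{\mathcal B^3})$ and polynomially bounded parameters. For $\sigma=\cos$, this is Maurey's lemma.

Otherwise we follow Siegel and Xu (2020). Choose $t_0\ne0$ with $\hat\beta(t_0)\ne0$. Then

$$e^{i\xi\cdot x}=\hat\beta(t_0)^{-1}\int\beta(\xi\cdot x/t_0+b)\,e^{-it_0b}\,db .$$

The $H^2(\Omega)$ norm of the integrand is at most $\Lambda(\xi,b)=C\langle\xi\rangle^2\langle(|b|-C|\xi|)_+\rangle^{-2}$, and $\int\Lambda\,db\lesssim\langle\xi\rangle^3$. For $|\xi|\le n$ and large $n$, discarding $|b|>n^2$ costs $O(\langle\xi\rangle^2n^{-2})$.

After taking real parts, what remains of $q_1$ is an average of functions $c\,\beta(\xi\cdot x/t_0+b)/\Lambda(\xi,b)$ with $|c|\lesssim\|q_1\|_{\mathcal B^3}$. Maurey's lemma gives a network $v$ with $O(n)$ neurons, polynomially bounded parameters and $\|q_1-v\|_{H^2(\Omega)}\lesssim n^{-1/4}$.

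Finally, $\|u-Lv\|_{H^2(\Omega)}\lesssim\|q-v\|_{H^2(\Omega)}$. Dividing $n$ by a constant and enlarging $C$ gives the statement for all $n\geq2$. ∎

### 2.2 Failure of the Monte Carlo Rate

We now show that the exponent $1/4$ is not an artefact of the proof. The lower bounds hold already in $L^2$.

**Setting 5.** The domain $\Omega$ is the shell $\{1<|x|<2\}$ or the ball $B_1$ in $\mathbb R^d$, $d\ge2$. The function $L$ is any smooth boundary function, and $s\ge0$. We put

$$\alpha_*=\frac{d+4s+1}{4d-6}\quad\text{for the shell},\qquad\alpha_*=\frac{d+4s+1}{3d-5}\quad\text{for the ball}.$$

**Theorem 6.** *In Setting 5, for every $A>0$ and $\alpha>\alpha_*$ there is $c>0$ such that, for all $n\ge2$,*

$$\sup_{u\in\mathcal B_0^s(\Omega),\ \|u\|_{\mathcal B^s}\le1}\ \ \inf_{v\in\mathcal R_{n,A}}\|u-Lv\|_{L^2(\Omega)}\ge cn^{-\alpha}.$$

*Proof.* We construct many almost orthogonal wave packets. Each correlates with $u/L$, while any one ridge function correlates with only a few of them.

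Fix a small $\varepsilon\in(0,1/10)$ and a large even integer $M>\gamma$, to be chosen below. Let $N$ be large with $N^2\in\mathbb N+\frac12$, and put $\rho=N^{1-\varepsilon}$.

*Step 1: the target.* Let $\phi\in C_c^\infty(B_{1/8})$ be even and non-negative with integral one. By Poisson summation,

$$P_N(x)=\sum_{k\in\mathbb Z^d}\phi\big(N^2(x-k/N)\big)=\sum_{\xi\in2\pi N\mathbb Z^d}c_\xi e^{i\xi\cdot x},\qquad c_\xi=N^{-d}\hat\phi(\xi/N^2).$$

Hence $\sum|c_\xi|\lesssim1$ and $\|P_N\|_{\mathcal B^s}\lesssim N^{2s}$. Moreover, $c_\xi\gtrsim N^{-d}$ for $|\xi|\le N^2$.

For every $k\in\mathbb Z^d$ we have $\big||k/N|^2-1\big|\ge1/(2N^2)$. No bump therefore meets the unit sphere, and $P_N$ vanishes there. Multiply $P_N$ by a fixed cut-off in $C_c^\infty(B_2)$ that equals one on $B_{3/2}$. This gives $u_N\in\mathcal B_0^s(\Omega)$ with $\|u_N\|_{\mathcal B^s}\lesssim N^{2s}$.

*Step 2: the packets.* For a unit vector $\omega$ we use coordinates $t\in\mathbb R$ and $y\perp\omega$, and a width $\eta$, as follows.

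- For the shell, $x=(1+t)\omega+y$ and $\eta=1$.
- For the ball, $x=(1-t)\omega+y$ and $\eta=\rho^{-1/2}$.

Fix non-negative functions $\psi\in C_c^\infty((1,2))$ and $\psi_0\in C_c^\infty((-1,1))$, with $\psi\neq0$ and $\psi_0=1$ on $[-\frac12,\frac12]$. Define

$$W_\omega(x)=\psi_0(|y|/\eta)\,\psi^{(M)}(\rho t),\qquad W_{\xi,\omega}(x)=e^{i\xi\cdot x}W_\omega(x).$$

Then $\|W_\omega\|_{L^2}^2\approx\eta^{d-1}/\rho$. The set $\{1\le\rho t\le2,\ |y|\le\eta\}$ lies in $\Omega\cap B_{3/2}$, and on it

$$L\approx\big||x|^2-1\big|\approx\rho^{-1}+|y|^2.\tag{6}$$

Since $M$ is even, integration by parts gives

$$\int\frac{W_\omega}{L}=\rho^{-M}\iint\psi_0(|y|/\eta)\,\psi(\rho t)\Big(\frac{M!\,(\partial_tL)^M}{L^{M+1}}+O(L^{-M})\Big)\,dt\,dy .$$

The first term is non-negative. Where $|y|\le\rho^{-1/2}/2$ we have $|\partial_tL|\gtrsim1$ and $L\approx\rho^{-1}$, so this term contributes $\gtrsim\rho^{-\gamma}$. By (6), the second term contributes $O(\rho^{-\gamma-1})$.

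We also have $|\partial^\alpha(W_\omega/L)|\lesssim\rho^{1+|\alpha|}$. At frequencies of size at least $2\pi N$, the Fourier transform of $W_\omega/L$ is therefore $O(N^{-J})$ for every $J$. Inserting the Fourier series of $P_N$, we conclude that

$$\big|\langle u_N/L,W_{\xi,\omega}\rangle\big|\gtrsim N^{-d}\rho^{-\gamma}\qquad\text{for }\xi\in2\pi N\mathbb Z^d,\ |\xi|\le N^2.\tag{7}$$

*Step 3: Fourier localisation.* Define the tube

$$T_{\xi,\omega}=\big\{\xi+t\omega+z:\ N^{1-2\varepsilon}\le|t|\le N,\ z\perp\omega,\ |z|\le N^\varepsilon/\eta\big\}.$$

The transform of $W_\omega$ is a product of two rescaled Schwartz functions. The factor coming from $\psi^{(M)}$ vanishes to order $M$ at zero. Consequently

$$|\widehat{W_{\xi,\omega}}(\zeta)|\lesssim N^{-\varepsilon M}\big\langle(\zeta-\xi)/N\big\rangle^{-d-1}\qquad\text{for }\zeta\notin T_{\xi,\omega}.\tag{8}$$

Let $\xi$ range over the lattice points in (7). Let $\omega$ range over a maximal set of directions whose lines make pairwise angles of at least $20N^{3\varepsilon-1}/\eta$. The number of packets is

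$$Q\approx N^d\big(\eta N^{1-3\varepsilon}\big)^{d-1}.$$

A point within distance one of $T_{\xi,\omega}$ lies within $2N$ of $\xi$. Seen from $\xi$, it makes an angle of at most $4N^{3\varepsilon-1}/\eta$ with the axis. The unit neighbourhoods of the tubes are thus pairwise disjoint, and they lie in $B_{2N^2}$. In particular, a line meets at most $CN^2$ tubes.

By (8) and Plancherel's theorem, two different packets have inner product $O(N^{d/2-\varepsilon M})$. For large $M$, the Gram matrix of the packets therefore has norm $\lesssim\eta^{d-1}/\rho$. If $Z$ denotes the union of their supports, this gives

$$\sum_{\xi,\omega}|\langle\varphi,W_{\xi,\omega}\rangle|^2\lesssim\eta^{d-1}\rho^{-1}\|\varphi\|_{L^2(Z)}^2\qquad\text{for all }\varphi\in L^2(Z).\tag{9}$$

*Step 4: ridge functions miss most packets.* Put $A_1=2dA+2s+1$. Let $v=\sum_{j\le n}g_j(e_j\cdot x)$ with $|g_j|\le N^{A_1}$ on $[-2,2]$, and suppose that $n\le c_0Q/N^2$. If $c_0$ is small, at least $Q/2$ tubes are missed by all the lines $\mathbb Re_j$.

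Let $W$ be a packet belonging to such a tube. Its integral over the hyperplane $\{e_j\cdot x=t\}$ is a function of $t$ supported in $[-2,2]$. The Fourier transform of this function is the restriction of $\hat W$ to $\mathbb Re_j$. Plancherel's theorem on the line and (8) give

$$|\langle v,W\rangle|\lesssim nN^{A_1+1/2-\varepsilon M}.$$

Since $n\le N^{2d}$, we can fix $M$ so large that this is negligible compared with (7).

Apply (9) to $\varphi=u_N/L-v$. Using $L\gtrsim\rho^{-1}$ on $Z$, we obtain

$$\|u_N-Lv\|_{L^2(\Omega)}^2\gtrsim\rho^{-2}\cdot\rho\,\eta^{1-d}\cdot QN^{-2d}\rho^{-2\gamma}\gtrsim N^{-d-1-2\varepsilon d}.\tag{10}$$

*Step 5: conclusion.* If $v\in\mathcal R_{n,A}$ and $n\le c_0Q/N^2$, then $\|u_N\|_{\mathcal B^s}v$ satisfies the assumptions of Step 4. By (10), the normalised target $u_N/\|u_N\|_{\mathcal B^s}$ has error

$$\gtrsim N^{-(d+4s+1)/2-\varepsilon d}.$$

For the shell, $Q/N^2\gtrsim N^{2d-3-3\varepsilon d}$. For the ball, $Q/N^2\gtrsim N^{(3d-5)/2-3\varepsilon d}$. Given $n$, take the smallest admissible $N$. The theorem follows if $\varepsilon$ is small enough in terms of $\alpha-\alpha_*$. ∎

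**Remark 7.** For fixed $s$, the threshold $\alpha_*$ tends to $1/4$ for the shell and to $1/3$ for the ball as $d\to\infty$. Both domains satisfy Setting 1. Hence, for polynomially bounded weights and any fixed $s\geq8$, the largest exponent valid for all domains in Setting 1 and all dimensions is exactly $1/4$. Even the standard ansatz $(1-|x|^2)v$ on the ball misses the exponent $1/2$ once $d>8s+7$.

## 3 The Curse of Dimensionality on Convex Domains

Without the assumptions of Setting 1, the loss can be much larger. In the following theorem the solution and the domain are both described by Barron functions, and the weights are unrestricted.

**Theorem 8.** *Let $\ell\ge2$ and $d\ge100$ be integers. There is a bounded convex domain $\Omega\subset\mathbb R^d$ that has a boundary function in $\mathcal B^\ell$, and hence a $C^\ell$ boundary, with the following property. For every boundary function $L\in C^2$ and every $s\ge0$ there is $c>0$ such that, for all $n\geq2$,*

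$$\sup_{u\in\mathcal B_0^s(\Omega),\ \|u\|_{\mathcal B^s}\le1}\ \ \inf_{v\in\mathcal R_n}\|u-Lv\|_{L^2(\Omega)}\ge cn^{-\alpha_*},\qquad\alpha_*=\frac{20(s+2)(\ell+\sqrt d)}{d}.$$

*Proof.* The boundary will carry a sum of small oscillations, each depending on about $\sqrt d$ variables. Division by $L$ produces their product, which depends on almost all variables.

*Step 1: the domain.* Put

$$p=\lfloor(d-1)/2\rfloor,\qquad k=\lceil\sqrt p\,\rceil,\qquad a=2\ell+4k .$$

For $d\ge100$ we have $k\le\sqrt d$ and $p-3k-1\ge d/5$. Split $\{1,\dots,p\}$ into $k$ non-empty blocks $I$ of size at most $k$. For $y\in\mathbb R^{d-1}$ define

$$P(y)=\sum_iy_i^{ad},\qquad F_\lambda(y)=\sum_I\cos\Big(\lambda\sum_{i\in I}y_iy_{p+i}\Big).$$

Fix $\chi\in C_c^\infty((1,3)^{d-1})$ equal to one near $y^*=(2,\dots,2)$. We use the scales

$$r_j=4^{-j},\qquad\lambda_j=r_j^{-d},\qquad\delta_j=\lambda_j^{-a}=r_j^{ad},\qquad\epsilon_j=\lambda_j^{-3}.$$

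Write $x=(x',x_d)$ and set $\phi_j(x')=\delta_j\epsilon_j(\chi F_{\lambda_j})(x'/r_j)$. For large $j_0$, define

$$L_0(x)=x_d-x_d^2-P(x')-\sum_{j\ge j_0}\phi_j(x'),\qquad\Omega=\{L_0>0\}.$$

Each cosine depends on at most $2k$ variables. After multiplication by a cut-off in these variables, its $H^{\ell+k+1}$ norm is $O(\lambda^{\ell+k+1})$. In dimension at most $2k$, this norm dominates the $\mathcal B^\ell$ norm by the Cauchy–Schwarz inequality. Hence

$$\|\phi_j\|_{\mathcal B^\ell}\lesssim\delta_j\epsilon_j\,r_j^{-\ell}\lambda_j^{\ell+k+1}\le\lambda_j^{-2}.$$

Thus $L_0$ lies in $\mathcal B^\ell$ after multiplication by any smooth cut-off.

The supports of the $\phi_j$ are disjoint. On the $j$-th one,

$$P(x')+\phi_j(x')=\delta_j(P+\epsilon_j\chi F_{\lambda_j})(x'/r_j).$$

The Hessian of $P$ is uniformly positive on $[1,3]^{d-1}$, while that of $\epsilon_j\chi F_{\lambda_j}$ is $O(\lambda_j^{-1})$. For large $j_0$, the function $L_0$ is therefore concave. It tends to $-\infty$ at infinity and is positive at $(0,1/2)$. It follows that $\Omega$ is bounded and convex, and that $\nabla L_0\ne0$ on $\partial\Omega$.

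*Step 2: the target.* Let $L$ be any $C^2$ boundary function. Near $0\in\partial\Omega$ we may use $(x',L_0)$ as $C^2$ coordinates. This shows that $L=\kappa L_0$ with $\kappa\in C^1$ and $\kappa(0)>0$.

Take $j$ large, drop the index, write $F=F_\lambda$, and substitute $x=(ry,\delta z)$. Let $Z$ be a small fixed ball in the $(y,z)$ variables, centred at $(y^*,P(y^*)+2)$. We choose it so that $\chi(y)=1$ and $1\le z-P(y)\le3$ on the concentric ball $2Z$.

Fix $U\in C_c^\infty(2Z)$ equal to one on $Z$, and put $u_j(x)=U(y,z)$. Then $u_j\in C_c^\infty(\Omega)$ and $\|u_j\|_{\mathcal B^s}\lesssim\delta^{-s}$.

On $Z$ consider

$$q(y,z)=\frac{\delta}{L(ry,\delta z)}=\frac1{\kappa(ry,\delta z)\,\big(z-\delta z^2-P(y)-\epsilon F(y)\big)} .$$

This function is positive, bounded above and below, and Lipschitz, uniformly in $j$. With $t=z-P(y)$,

$$q=\frac1{\kappa(ry,0)}\sum_{i=0}^k\frac{(\epsilon F)^i}{t^{i+1}}+O(\epsilon^{k+1}+\delta),\qquad\delta\le\epsilon^k/\lambda.\tag{11}$$

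For $v\in\mathcal R_n$, the function $\tilde v(y,z)=\delta\,v(ry,\delta z)$ is again a sum of $n$ ridge functions. Since $u_j-Lv=(q-\tilde v)/q$ on $Z$, we have

$$\|u_j-Lv\|_{L^2(\Omega)}\gtrsim(r^{d-1}\delta)^{1/2}\,\|q-\tilde v\|_{L^2(Z)}.\tag{12}$$

*Step 3: extracting the product.* Let $\beta\neq0$ be a tensor product of non-negative bump functions supported near $y^*$. Choose a smooth function $H$ supported near $2$ with

$$\int H(t)\,t^{-i-1}dt=0\quad\text{for }0\le i<k,\qquad\int H(t)\,t^{-k-1}dt=1 .$$

This is possible because the powers of $t$ are linearly independent on every interval. If the supports are small enough, then

$$\mathcal T\varphi(y)=\beta(y)\int\varphi(y,P(y)+t)H(t)\,dt$$

defines a bounded operator $L^2(Z)\to L^2(\mathbb R^{d-1})$ that does not depend on $j$. By (11),

$$\mathcal Tq=\epsilon^k\beta\,\big(F^k/\kappa(0)+o(1)\big)\qquad\text{uniformly as }j\to\infty .$$

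Put $\Psi(y)=\beta(y)\exp(i\lambda\sum_{i\le p}y_iy_{p+i})$. When $F^k$ is expanded into exponentials, the exponential in $\Psi$ appears with coefficient $k!\,2^{-k}$. Every other term contributes $o(1)$ to $\langle\beta F^k,\Psi\rangle$. Indeed, no coordinate vanishes on $\operatorname{supp}\beta$, so the resulting phase has no critical point. Therefore

$$\|\mathcal Tq\|_{L^2}\lesssim\epsilon^k,\qquad|\langle\mathcal Tq,\Psi\rangle|\gtrsim\epsilon^k.\tag{13}$$

*Step 4: a rank bound.* Let $\Pi$ be the orthogonal projection in $L^2(Z)$ onto the polynomials of degree at most $D=\lambda^{3k+1}$. Since $q$ is uniformly Lipschitz, Jackson's theorem gives $\|q-\Pi q\|_{L^2(Z)}\lesssim D^{-1}=\epsilon^k/\lambda$.

The projection $\Pi$ maps a ridge function to a ridge polynomial with the same direction. To see this, consider averaging over the slices of $Z$ orthogonal to that direction. This is an orthogonal projection. It preserves the polynomials of degree at most $D$, because the slices are balls whose squared radius is a quadratic polynomial. Hence it commutes with $\Pi$, which proves the assertion.

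The operator $\mathcal T$ maps a ridge polynomial with direction $(\omega',\omega_d)$ to

$$\beta(y)\,\pi\big(\omega'\cdot y+\omega_dP(y)\big),$$

where $\pi$ is a polynomial of degree at most $D$. Regard functions of $y$ as integral kernels in the two groups of variables $(y_1,\dots,y_p)$ and $(y_{p+1},\dots,y_{d-1})$. The argument of $\pi$ is a function of the first group plus a function of the second. The displayed kernel thus has rank at most $D+1$.

It follows that $Y=\mathcal T\Pi\tilde v$ has rank at most $n(D+1)$. By Plancherel's theorem, the kernel $\Psi$ has operator norm $\lesssim\lambda^{-p/2}$. Bounding the trace norm of $Y$ by its rank and its Hilbert–Schmidt norm gives

$$|\langle Y,\Psi\rangle|\lesssim\sqrt{nD}\;\lambda^{-p/2}\,\|Y\|_{L^2}.\tag{14}$$

Suppose that $\|q-\tilde v\|_{L^2(Z)}\le c_1\epsilon^k$ for a small constant $c_1$. Then $\|Y-\mathcal Tq\|_{L^2}\lesssim(c_1+\lambda^{-1})\epsilon^k$, so (13) also holds with $Y$ in place of $\mathcal Tq$. Now (14) forces

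$$n\gtrsim\lambda^{p-3k-1}\ge\lambda^{d/5}.$$

*Step 5: conclusion.* If $n\le c_2\lambda^{d/5}$ with $c_2$ small, then Step 4 and (12) give

$$\|u_j-Lv\|_{L^2(\Omega)}\gtrsim\lambda^{-3k-(a+1)/2}\ge\lambda^{-2a}\qquad\text{for all }v\in\mathcal R_n .$$

After normalising $u_j$ in $\mathcal B^s$, the error is $\gtrsim\lambda^{-a(s+2)}$. Given $n$, take the smallest admissible $j$, so that $\lambda_j\lesssim n^{5/d}$. Since $5a\le20(\ell+\sqrt d)$, the theorem follows. ∎

## 4 Implications for Residual Minimisation

In Setting 1, suppose that $\|u_f-G\|_{\mathcal B^8}\le1$. Then (1) and Theorem 2 give the a priori estimate

$$\|Lv+G-u_f\|_{H^2(\Omega)}\lesssim\sqrt\delta+n^{-1/4}$$

for every $v\in\Sigma_{n,A}$ whose loss is within $\delta$ of the infimum.

The lower bounds concern the problem with $g=0$, $G=0$ and $f=-\Delta u$. They apply to every member of the ansatz class, so no training procedure avoids them. They also apply to fixed solutions, in fact to typical ones.

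**Corollary 9.** *In Setting 5, let $\alpha>\alpha_*$. The set of $u\in\mathcal B_0^s(\Omega)$ such that $\operatorname{dist}_{L^2}(u,L\mathcal R_{n,A})=O(n^{-\alpha})$ for some $A$ is meagre. The same holds in the situation of Theorem 8, with the exponent $\alpha_*$ given there and with $\mathcal R_n$ in place of $\mathcal R_{n,A}$.*

*Proof.* The set in question is the union of the closed sets

$$\mathcal F_j=\big\{u:\ \operatorname{dist}_{L^2}(u,L\mathcal R_{n,j})\le jn^{-\alpha}\ \text{ for all }n\ge2\big\},\qquad j\in\mathbb N.$$

Suppose that some $\mathcal F_j$ contains a closed ball with centre $u_0$ and radius $r>0$. Every $u$ in the unit ball equals $((u_0+ru)-u_0)/r$. It therefore has distance at most $2jn^{-\alpha}/r$ from $L\mathcal R_{2n,A'}$, for some fixed $A'$. This contradicts Theorem 6, applied with an exponent between $\alpha_*$ and $\alpha$. The second case is proved in the same way. ∎

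For the penalised method we use the interpolation argument discussed by Müller and Zeinhofer (2022). It requires control of a higher norm, which a bound on the weights provides.

**Theorem 10.** *Let $\partial\Omega$ be of class $C^2$, let $s\ge3$ be an integer, and suppose that $\|u_f\|_{\mathcal B^s}\le1$. Let $\mathcal C_n$ be the class of networks $\sum_{j\le n}a_j\cos(w_j\cdot x+b_j)$ with $\sum_j|a_j|\langle w_j\rangle^s\le1$. Fix $\tau>0$. Then every $v\in\mathcal C_n$ with $\mathcal L_\tau(v)\le\inf_{\mathcal C_n}\mathcal L_\tau+1/n$ satisfies*

$$\|v-u_f\|_{H^2(\Omega)}\le Cn^{-1/2+1/s}.$$

*Proof.* The function $u_f$ is an average of functions $c\,\langle\xi\rangle^{-s}\cos(\xi\cdot x+b)$ with $|c|\le1$, and these are bounded in $H^2(\Omega)$. Maurey's lemma and the trace theorem give $\inf_{\mathcal C_n}\mathcal L_\tau\lesssim1/n$.

Put $e=v-u_f$ and let $z\in H_0^1(\Omega)$ solve $-\Delta z=e$. Elliptic regularity gives $\|z\|_{H^2}\lesssim\|e\|_{L^2}$, see Grisvard (1985). By Green's formula,

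$$\|e\|_{L^2(\Omega)}^2=-\int_\Omega z\,\Delta e-\int_{\partial\Omega}e\,\partial_\nu z\lesssim\|e\|_{L^2(\Omega)}\sqrt{\mathcal L_\tau(v)} .$$

Thus $\|e\|_{L^2(\Omega)}\lesssim n^{-1/2}$. The bound on the weights gives $\|e\|_{H^s(\Omega)}\lesssim1$. The claim follows from the interpolation inequality $\|e\|_{H^2}\lesssim\|e\|_{L^2}^{1-2/s}\|e\|_{H^s}^{2/s}$. ∎

**Remark 11 (Comparison).** For $s=8$, the penalised method has exponent $3/8$ in $H^2$. This exceeds the threshold $\alpha_*$ for exact boundary values on the shell when $d\ge71$, and on the ball when $d\ge280$. On the domains of Theorem 8, with $\ell$ and $s\geq3$ fixed, the penalised exponent does not depend on $d$, while the exponent for exact boundary values tends to zero. In these cases the penalised method converges faster in $H^2$ than the exactly constrained one can converge in $L^2$, for typical solutions in the sense of Corollary 9. The a posteriori advantage of exact boundary values is unaffected.

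**Remark 12 (Scope).** Our results concern one hidden layer and the population loss. They show no disadvantage of exact boundary values in dimensions two and three. Three questions remain open:

1. Where in $[1/4,1/3]$ does the optimal dimension-independent exponent for the ball lie?
2. Does Theorem 2 hold on smooth domains whose curvature vanishes somewhere?
3. Does Theorem 6 hold without a bound on the weights?
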